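# Voxels can replace gradients: identifying arbitrary fiber configurations from a fixed number of diffusion directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion weighted imaging (DWI) samples a function on the sphere at $r$ gradient directions in each voxel. Within one voxel, $r$ must grow with the complexity of the fiber configuration. We prove that across voxels it need not. Suppose that neighboring voxels share an unknown analytic signal profile, up to unobserved rotations and intensity factors, and that the rotations have a density. Then every scheme not contained in a cone of degree seven determines every profile, and 36 directions are enough for this. For any given profile, almost every scheme of 11 directions suffices. For generic profiles the exact threshold is five directions, and it is $p+5$ when the profile also depends in an unknown way on $p$ unobserved tissue parameters. Under Rician noise of unknown level, the profile and the number of crossing fibers can be estimated consistently with $r$ fixed. For band-limited signals without an axis of symmetry and a known noise level, the rate $n^{-1/2}$ is attained.

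## 1. Introduction

The number of gradient directions is commonly regarded as the limit on what DWI can reveal about fiber structure. A diffusion tensor requires six directions [Basser, Mattiello and LeBihan (1994)], and a tensor of order $\ell$ requires $(\ell+1)(\ell+2)/2$ [Özarslan and Mareci (2003)]. A mixture of $K$ tensors requires a number that grows with $K$. Scanning time keeps $r$ small, while a scan contains hundreds of thousands of voxels.

Yu, Zhang, Alexander and Davidson (2013) proposed to keep $r$ fixed and let the number of neighboring voxels diverge instead. In their model, neighbors share tensor eigenvalues up to an additive block effect, and eigenvectors are unrestricted. They obtained a test of isotropy, applied it with $r=12$, and suggested that the idea might be extended to count crossing bundles. Their procedure starts by fitting a tensor in every voxel, so each voxel must already carry enough directions to identify the model. This leaves open whether pooling can supply angular information that no individual voxel contains.

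We show that it can supply all of it. Replace the tensor in their block model by an arbitrary analytic profile. Then the following numbers of directions, at a single $b$-value, determine the whole signal.

| Directions | Schemes | Profiles | Result |
|---|---|---|---|
| 36 | all that satisfy an explicit rank condition | all | Theorem 1 |
| 11 | almost all | any given one | Theorem 2 |
| $p+5$, and no fewer | all with no three directions coplanar | generic, with $p\ge0$ unobserved tissue parameters | Theorem 3 |

No bound is placed on the number of fibers or on the angular bandwidth. The law of the orientations is unknown and may be concentrated in an arbitrarily small set. In the last row each voxel has $p+4$ unknowns of its own, so one spare measurement per voxel identifies an infinite-dimensional model.

The proofs start from the fact that turning the tissue about the $i$th gradient does not change the $i$th measurement. Two models that explain the same data therefore satisfy an overdetermined system of differential equations. We show that this system forces them to coincide.

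Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 constructs the estimators. Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Background

### 2.1. From DWI to signal profiles

A *scheme* is a set $G=\{g_1,\dots,g_r\}$ of pairwise nonparallel points of the unit sphere $S^2$. Let $Y(g)$ be the logarithm of the noise-free signal of a voxel in direction $g$. The scanner records the Rician magnitudes
$$
\phi_i=\bigl|e^{Y(g_i)}+\sigma Z_i\bigr|,\qquad i=1,\dots,r, \tag{2.1}
$$
where $\sigma>0$ and the real and imaginary parts of the $Z_i$ are independent standard normal variables, independent of $Y$.

A *profile* is an even real-analytic function $h$ on $S^2$. It is *axial* if it is invariant under all rotations about some axis. A single tensor $D$ has the profile $-b\,x^TDx$. The multi-tensor model of Tuch et al. (2002) has
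$$
e^{h(x)}=\sum_{k=1}^K w_k\exp(-b\,x^TD_kx),\qquad w_k>0. \tag{2.2}
$$
At one $b$-value the trace of $D_k$ is confounded with $w_k$ [Scherrer and Warfield (2010)]. We therefore take the symmetric matrices $D_k$ in (2.2) to be trace-free and distinct. They carry the eigenvalue gaps and the crossing angles. Higher-order tensors also give profiles, as does any fiber orientation distribution convolved with a Gaussian response.

### 2.2. Existing results on the number of gradients

Single-voxel asymptotics let $r\to\infty$ [Zhu et al. (2007)]. Wong et al. (2016) show that the signal function identifies the parameters of (2.2) for axially symmetric tensors. They estimate directions voxel by voxel and then smooth them. Spatial regularization lowers the number of directions needed in practice [Auría et al. (2015)], and the trade-off between spatial and angular resolution has been studied empirically [Vos et al. (2016)].

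The closest theory lies outside DWI. For a *known* analytic model of dimension $d$, $2d+1$ random measurements identify the parameter [Sontag (2002), Alberti et al. (2026)]. Orbit recovery identifies a band-limited signal from randomly rotated copies [Bandeira et al. (2023)]. Bendory et al. (2026) allow an unknown rotation law, with every copy observed in full.

Tachella, Chen and Davies (2023) show that symmetry allows an *unknown* low-dimensional model to be learned from incomplete measurements, which is the principle at work here. Their sufficient condition concerns finite-dimensional signals, exact invariance under a cyclic group and a generic measurement matrix. Our signals are infinite-dimensional, our measurements are fixed point evaluations, and no invariance is assumed. We know of no earlier identification result in which the number of gradients is independent of the complexity of the profile.

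## 3. Statistical model on local profiles

**Definition 1.** A *population* is a random function
$$
Y(g)=\beta+h(Qg,\eta),\qquad g\in S^2. \tag{3.1}
$$
Here $\eta$ takes values in a standard Borel space, $h$ is jointly measurable, and every $h(\cdot,\eta)$ is a profile. Given $\eta$, the rotation $Q\in SO(3)$ has a density with respect to Haar measure. The real block effect $\beta$ may depend on $(Q,\eta)$ in any way.

The population has *$p$ parameters* if $\eta$ lies in a connected open set $N\subset\mathbb R^p$, $h$ is analytic on $S^2\times N$, and $(Q,\eta)$ has a density. It is *homogeneous* if $p=0$, that is, if $Y(g)=\beta+h(Qg)$.

In the model of Yu et al. (2013), the true tensor of voxel $j$ is $Q_j^T\Lambda Q_j+\delta_jI$. This has the homogeneous form, with $h(x)=-b\,x^T\Lambda x$ and $\beta_j=\log\phi_{0,j}-b\delta_j$, where $\phi_{0,j}$ is the reference signal.

The condition we add is that $Q$ has a density. It holds, for instance, at a uniformly chosen position in a region where the local frame is a smooth function of position with nonvanishing Jacobian. Some such variation is needed, since a constant $Q$ reveals only $r$ values of $h$.

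**Definition 2.** The scheme $G$ *resolves* $Y$ if, whenever a population $\tilde Y$ is coupled with $Y$ so that $\tilde Y=Y$ on $G$ almost surely, then $\tilde Y=Y$ on $S^2$ almost surely.

**Remark 1.** The competitor $\tilde Y$ need not be homogeneous or finite-dimensional. If $Y|_G$ and $\tilde Y|_G$ have the same law, the two populations can be coupled to agree on $G$ and to be conditionally independent given these values. Resolution therefore implies that the law of $Y|_G$ determines the law of $Y$. If both populations are homogeneous, then $\tilde h=h(R\,\cdot)+\text{constant}$ for a rotation $R$. Taking $\tilde Y$ to be a conditionally independent copy of $Y$ shows that the entire signal of almost every voxel is a function of its $r$ noise-free values.

## 4. Local estimation based on neighboring voxels

We observe (2.1) in $n$ independent voxels from a homogeneous population. The density of $Q$ and the variable $\beta$ are assumed bounded, with unknown bounds.

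### 4.1. The profile and the number of fibers

Let $\theta$ consist of $h$, the law of $(Q,\beta)$ and $\sigma$. For $M=1,2,\dots$, let $\Theta_M$ be the set of $\theta$ such that:

- $h$ has mean zero and $\|\nabla^kh\|_\infty\le M^{k+1}k!$ for all $k\ge0$;
- $Q$ has density at most $M$, and $|\beta|\le M$;
- $1/M\le\sigma\le M$.

These sets are compact under uniform convergence of $h$ and weak convergence of the law, and they exhaust the model. Find the first $\Theta_M$ containing a point whose distribution function for $(\phi_1,\dots,\phi_r)$ is uniformly within $n^{-1/3}$ of the empirical one. Let $\hat\theta$ be a measurable choice of such a point, and arbitrary if there is none. This use of a countable union of compact sets is standard; compare Dembo and Peres (1994).

For model (2.2), use instead the sets $\Theta_{K,M}$, listed in any fixed order. In these, the first condition is replaced by the requirement that $h$ has exactly $K$ components, with $1/M\le w_k\le M$, $\|D_k\|\le M$ and $\|D_k-D_l\|\ge1/M$ for $k\ne l$. The selected set defines $\hat K$.

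### 4.2. Refinement for band-limited signals

Suppose that $\sigma$ is known and that $e^h$ is proportional to some $f\in\mathcal P$. Here $\mathcal P$ is the affine space of even polynomials on $S^2$ with mean one and degree at most a known $\ell$. Put
$$
y_f(Q)=\bigl(f(Qg_i)^2\bigr)_{i\le r},
$$
and let $\mathcal C_f\subset\mathbb C^r$ be the Zariski closure of the cone over the image of $y_f$. Degree bounds for elimination depend only on the number of variables and the degrees of the equations [Dubé (1990)]. Hence there is $d=d(\ell,r)$ such that the ideal of every $\mathcal C_f$ is generated in degree at most $d$. Let $v(y)$ be the vector of monomials of degree $d$.

(i) Estimate $\Sigma=E\{v(y)v(y)^T\}$, where $y_i=e^{2Y(g_i)}$. To do so, replace each power $y_i^k$ by its conditionally unbiased estimate $(-2\sigma^2)^kk!\,\mathrm L_k(\phi_i^2/2\sigma^2)$, with $\mathrm L_k$ the Laguerre polynomial, and average over voxels.

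(ii) Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues below $n^{-1/4}$. For $f'\in\mathcal P$, put $\hat\rho(f')=\|\hat\Pi\,v(y_{f'})\|_{L^2(SO(3))}$.

(iii) Let $\hat f_0$ be the $L^2$ projection onto $\mathcal P$ of $e^{\hat h}$ divided by its mean. Let $\hat f_1$ minimize $\hat\rho(f')+n^{-1/4}\|f'-\hat f_0\|_2$ subject to $\|f'-\hat f_0\|_2\le1$.

(iv) Let $\hat f$ minimize $\hat\rho(f')$ subject to $\|f'-\hat f_1\|_2\le n^{-1/4}$.

Steps (i) and (ii) adapt adjusted least squares [Kukush, Markovsky and Van Huffel (2004)].

## 5. Theoretical properties

The first theorem has no exceptional profiles.

**Theorem 1.** *Suppose that no nonzero homogeneous polynomial of degree seven vanishes on $G$. Then $G$ resolves every homogeneous population.*

The hypothesis says that the $r\times36$ matrix of monomials of degree seven has rank 36. It can be checked before scanning, and it holds for almost every scheme with $r\ge36$. Some condition on the scheme is needed, because coplanar directions see only a $2\times2$ block of a tensor.

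Fewer directions suffice if they are drawn at random.

**Theorem 2.** *Let $h$ be any profile and let $r\ge11$. Then almost every $G\in(S^2)^r$ resolves every homogeneous population with profile $h$.*

We next find the exact threshold and allow the tissue to vary between voxels. Fix $G$ and $p$. Consider polynomials in finitely many derivatives of $(x,\eta)\mapsto h(Qx,\eta)$ at the points $(g_1,\eta),\dots,(g_r,\eta)$. A statement holds for *generic* $h$ if there is a nonzero polynomial $\Delta$ of this kind, depending only on $G$ and $p$, such that the statement holds whenever $\Delta$ does not vanish identically in $(Q,\eta)$.

Polynomials that are even in $x$ can interpolate arbitrary derivatives at these points. So for any $h$, the function $h+q$ is generic for almost every such polynomial $q$ of a fixed, sufficiently large degree.

**Theorem 3.** *Let $Y$ be a population with $p\ge0$ parameters. For generic $h$ the following hold.*

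*(a) If $r\ge p+5$ and no three directions are coplanar, then $G$ resolves $Y$.*

*(b) If $r\le p+4$, then $G$ does not resolve $Y$: some population with a different law agrees with $Y$ on $G$.*

In (b), the second population can also be taken to have $p$ parameters when $(Q,\eta)$ is sufficiently concentrated near a point where $\Delta\ne0$. For $p=0$, the threshold is one less than the number of directions needed to fit a single tensor in a single voxel.

The last two theorems concern noisy data.

**Theorem 4.** *In the setting of Section 4, suppose that $r\ge5$ and that $G$ resolves $Y$. Normalize $h$ to have mean zero. Then, almost surely as $n\to\infty$,*
$$
\hat\sigma\to\sigma,\qquad \min_{R\in SO(3)}\|\hat h-h(R\,\cdot)\|_\infty\to0 .
$$
*Under (2.2), almost surely $\hat K=K$ for all large $n$, and $\hat D_1,\dots,\hat D_K$ converge to $D_1,\dots,D_K$ up to ordering and a common rotation.*

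**Theorem 5.** *In the setting of Section 4.2, suppose that $h$ is not axial. Let $G$ satisfy the hypothesis of Theorem 1, or have $r\ge11$ and lie outside a null set depending on $h$. Then*
$$
\min_{R\in SO(3)}\|\hat f-f(R\,\cdot)\|_2=O_P(n^{-1/2}).
$$

For example, a signal of order eight has 45 coefficients. Eleven directions recover it, up to rotation and scale, at the parametric rate.

## 6. Discussion

Yu et al. (2013) regarded additional voxels as an alternative to additional gradients. Our results show that this is correct even when a single voxel cannot identify the model. Variation in orientation, which an analysis of eigenvalues discards, supplies the missing directions.

The results establish identification and asymptotic estimability. We make no claim that the estimators are computationally practical, or accurate in neighborhoods of a few dozen voxels. We also hold $\sigma$ fixed, whereas smaller voxels are noisier. Three questions remain.

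- Do five random directions resolve every homogeneous population? Theorems 2 and 3 place the smallest number that does between 5 and 11.
- Which specific heterogeneous families, such as two bundles with a varying crossing angle, are resolved by $p+5$ directions? Theorem 3 does not decide this for a prescribed family.
- How does the required number of voxels depend on the spread of the orientations and on spatial dependence?

## Appendix: Proofs

### A.1. Notation and reduction to a local problem

We repeatedly use that a nonzero analytic function on a connected manifold vanishes only on a null set.

For $a\in\mathbb R^3$, let $a^\times$ be the matrix of $x\mapsto a\times x$. Let $X_a$ denote differentiation on $SO(3)$ along the curves $t\mapsto Q\exp(ta^\times)$. Then $[X_a,X_{a'}]=X_{a\times a'}$. These curves are the geodesics of the bi-invariant metric.

For a profile $h$, put $Lh(x)=x\times\nabla h(x)$. This function is even and orthogonal to $x$, and
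$$
X_a\{h(Qg)\}=Qa\cdot Lh(Qg),\qquad\text{so that}\qquad X_g\{h(Qg)\}=0. \tag{A.1}
$$
The profile is axial exactly when $a\cdot Lh\equiv0$ for some $a\neq0$. A nonconstant profile has at most one axis.

Let $F_h(Q,\eta)$ be the class of $(h(Qg_i,\eta))_{i\le r}$ in $\mathbb R^r$ modulo constant vectors. A *patch* is an analytic submanifold $W\subset SO(3)\times N$ on which $F_h$ is an embedding. Consider a nonconstant profile $\tilde h$, a ball $U\subset SO(3)$, analytic maps $(\Psi,\zeta):U\to W$ and $c:U\to\mathbb R$, and the identity
$$
\tilde h(Pg)=c(P)+h(\Psi(P)g,\zeta(P)),\qquad P\in U. \tag{A.2}
$$
The patch is *rigid* if (A.2) for all $g\in G$ always implies (A.2) for all $g\in S^2$. By analyticity, we may shrink $U$ when checking this.

**Lemma 1.** *Let $Y$ have $p$ parameters, with $F_h$ nonconstant. Suppose that there are countably many rigid patches such that, almost surely, $Y-h(Q'\cdot,\eta')$ is constant for some $(Q',\eta')$ in one of them. Then $G$ resolves $Y$.*

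*Proof.* Let $\tilde Y=\tilde\beta+\tilde h(\tilde Q\,\cdot,\tilde\eta)$ agree with $Y$ on $G$. Since $F_h(Q,\eta)\ne0$ almost surely, the profile $\tilde h=\tilde h(\cdot,\tilde\eta)$ is almost surely nonconstant.

Condition on $\tilde\eta$ and fix one of the patches $W$. Near each of its points, the set $\{P:F_{\tilde h}(P)\in F_h(W)\}$ is the zero set of an analytic map. Hence almost all of its points are interior points. Near an interior point, $(\Psi,\zeta)=(F_h|_W)^{-1}\circ F_{\tilde h}$ is analytic, and rigidity applies.

As $\tilde Q$ has a conditional density, the following holds almost surely for every $W$. If the class of $\tilde Y|_G$ equals $F_h(Q',\eta')$ with $(Q',\eta')\in W$, then $\tilde Y-h(Q'\cdot,\eta')$ is constant. Thus $\tilde Y-Y$ is constant, and it vanishes at $g_1$. ∎

We also need the integrability conditions for $\Psi$ and $c$. Define a matrix function $C=\frac12I+\Gamma$ and a vector function $\xi$ on $U$ by
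$$
X_a\Psi=(C\Psi a)^\times\Psi,\qquad X_ac=\xi\cdot\Psi a .
$$
Write $x=\Psi a$, $y=\Psi a'$ and $z=x\times y$. Since $X_ay=Cx\times y$,
$$
w:=X_ay-X_{a'}x-z=\Gamma x\times y+x\times\Gamma y=\{(\operatorname{tr}\Gamma)I-\Gamma^T\}z .
$$
Applying $[X_a,X_{a'}]=X_{a\times a'}$ to $\Psi$ gives
$$
(X_aC)y-(X_{a'}C)x+Cw=Cx\times Cy=(\operatorname{cof}\Gamma)z+w/2+z/4,
$$
where $\operatorname{cof}$ denotes the cofactor matrix. Simplifying, and applying the same commutation rule to $c$, we obtain
$$
(X_a\Gamma)y-(X_{a'}\Gamma)x+\{(\operatorname{tr}\Gamma)\Gamma-\Gamma\Gamma^T-\operatorname{cof}\Gamma\}z=z/4, \tag{A.3}
$$
$$
(X_a\xi)\cdot y-(X_{a'}\xi)\cdot x+\xi\cdot\{(\operatorname{tr}\Gamma)I-\Gamma^T\}z=0. \tag{A.4}
$$
If $\Gamma=sI$ on $U$, the inner product of (A.3) with $z$ gives $s^2=1/4$, so $C\equiv0$ or $C\equiv I$. Consequently,
$$
C\text{ scalar on }U\quad\Longrightarrow\quad\Psi\text{ is constant, or }\Psi(P)=RP\text{ for a fixed }R. \tag{A.5}
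$$

### A.2. Adequate schemes

Fix a profile $h$. Let $V_h$ be the space of odd functions
$$
x\mapsto Ax\cdot Lh(x)+\xi\cdot x,\qquad (A,\xi)\in\mathbb R^{3\times3}\times\mathbb R^3,
$$
on $S^2$. Let $\mathcal E$ be the space of pairs $(A,\xi)$ that give the zero function. Since $(I,0)\in\mathcal E$, we have $\dim V_h\le11$.

Let $O$ be the set of rotations $Q$ such that no nonzero element of $V_h$ vanishes on $QG$. Call $G$ *adequate* for $h$ if $O$ is nonempty. In that case some minor of the evaluation matrix is a nonzero analytic function of $Q$, so $O$ is open and has full measure.

**Lemma 2.** *If $r\ge11$, almost every scheme is adequate for $h$.*

*Proof.* Evaluation at some $\dim V_h$ points is injective on $V_h$. The corresponding determinant is therefore a nonzero analytic function of the points. ∎

To treat all profiles at once, we use a vector form of the fact that rational first integrals on a space of constant curvature are ratios of Killing tensors [Kruglikov (2024), Theorem 4]. We give a direct proof. A *form* is a homogeneous polynomial, and complex coefficients are allowed in this subsection.

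**Lemma 3.** *Let $\omega(Q,g)\not\equiv0$ be a vector of forms of degree $D$ in $g\in\mathbb R^3$, with coefficients analytic on a ball in $SO(3)$. Suppose that $X_g\omega$ is proportional to $\omega$ wherever $\omega\ne0$. Then, on a smaller ball,*
$$
\omega(Q,g)=e(Q,g)\,\Omega(Qg,g),
$$
*where $\Omega$ is a vector of forms of some degree $\delta\le D$ in six variables, and $e(Q,\cdot)$ is a form of degree $D-\delta$ that is analytic in $Q$.*

*Proof.* Unit quaternions identify $SO(3)$ with $\mathbb{RP}^3$. The curve $Q\exp(tg^\times)$ is then the line with Plücker coordinates $(Qg:g)$ on the Klein quadric
$$
\mathcal K=\{(x:g):x\cdot x=g\cdot g\}\subset\mathbb P^5 .
$$
By hypothesis, a ratio of two components of $\omega$ depends only on this line.

Work in a convex part of an affine chart, and evaluate the ratio on the line through two points $y_1,y_2$. Computed at $y_1$, it is rational in $y_2$. Computed at $y_2$, it is rational in $y_1$. Hurwitz's theorem states that a function holomorphic on a product domain and rational in each variable separately is rational [Bochner and Martin (1948), Chapter IX]. Restricting $y_1$ and $y_2$ to two planes gives a birational chart of $\mathcal K$. So the ratio is a rational function on $\mathcal K$.

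The homogeneous coordinate ring of a smooth complex quadric of dimension at least three is factorial [Hartshorne (1977), Exercise II.6.5]. Hence $\omega(Q,g)$ is proportional to $\Omega(Qg,g)$, where the components of $\Omega$ have a common degree $\delta$ and no common factor in that ring. Their common zeros form a family of lines of dimension at most two. Only finitely many of these lines pass through a general point of $\mathbb P^3$.

Thus, for $Q$ in a smaller ball, the components of $g\mapsto\Omega(Qg,g)$ have no common factor. It follows that $\omega(Q,\cdot)$ is a polynomial multiple of this vector. The multiplier solves an injective linear system with analytic coefficients, so it is analytic in $Q$. ∎

**Lemma 4.** *A scheme satisfying the hypothesis of Theorem 1 is adequate for every profile.*

*Proof.* Suppose that $G$ is not adequate for $h$. Then, for every $Q$, evaluation on $QG$ has a nontrivial kernel on a fixed complement of $\mathcal E$. On a ball where the rank is constant, choose an analytic section $(A(Q),\xi(Q))\notin\mathcal E$ of this kernel. For $g\in\mathbb R^3$, define vectors in $\mathbb R^4$ by
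$$
a_0=(Qg,\,0),\qquad a_1=\bigl(A(Q)Qg,\ \xi(Q)\cdot Qg\bigr),\qquad a_{k+1}=X_ga_k\quad(k\ge1).
$$
For $k\ge1$, the vector $a_k$ has degree $k$ in $g$.

Put $\psi(x)=(Lh(x),1)$. If $g\in G\cup(-G)$, then $\psi(Qg)$ is orthogonal to $a_0$ and $a_1$. Since $X_g\psi(Qg)=0$, it is orthogonal to every $a_k$.

Let $s\le3$ be the largest index for which $\omega=a_0\wedge\dots\wedge a_s\not\equiv0$. The degree of $\omega$ is $1+s(s+1)/2\le7$. We have $X_ga_0=0$, and $a_{s+1}$ lies in the span of $a_0,\dots,a_s$ wherever $\omega\ne0$. Hence $X_g\omega$ is proportional to $\omega$, and Lemma 3 applies.

Write $\iota$ for contraction. For $g\in G\cup(-G)$ and all $Q$ in the smaller ball,
$$
e(Q,g)\,\iota_{\psi(Qg)}\Omega(Qg,g)=0 .
$$
For each such $g$, either $e(\cdot,g)\equiv0$, or $\iota_{\psi(x)}\Omega(x,g)$ vanishes for $x$ in an open set and hence for all $x\in S^2$. In both cases, for every $Q$ in the ball and *every* $x\in S^2$, the polynomial
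$$
g\mapsto e(Q,g)\,\iota_{\psi(x)}\Omega(x,g)
$$
vanishes on $G\cup(-G)$.

This polynomial has degree at most seven. On $S^2$, its odd and even parts agree with forms of degrees seven and six, and both parts vanish on $G$. The hypothesis, applied to the first form and to a linear multiple of the second, shows that both are zero.

Now set $x=Qg$. We obtain $\iota_{\psi(Qg)}\omega(Q,g)=0$ for all $g\in S^2$. Wherever $\omega\ne0$, this says that $\psi(Qg)$ is orthogonal to the span of $a_0,\dots,a_s$, which contains $a_1$. Taking $Q$ with $\omega(Q,\cdot)\not\equiv0$ gives $(A(Q),\xi(Q))\in\mathcal E$, a contradiction. ∎

### A.3. Proofs of Theorems 1 and 2

**Lemma 5.** *If $h$ is not axial, then $\dim\mathcal E\le2$.*

*Proof.* We first note that
$$
(A,0)\in\mathcal E\ \text{ and }\ \operatorname{rank}(A-\lambda I)\le1\text{ for a real }\lambda\quad\Longrightarrow\quad A=\lambda I. \tag{A.6}
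$$
Otherwise $A-\lambda I=aw^T$ with $a,w\ne0$. Then $(w\cdot x)\,a\cdot Lh(x)\equiv0$, and $h$ is axial.

Suppose that some element of $\mathcal E$ has $\xi\ne0$. For every element of $\mathcal E$, the vector $\xi$ is orthogonal to all critical points of $h$. A maximizer and a minimizer are linearly independent, because $h$ is even and nonconstant. So the vectors $\xi$ that occur span a line, and all critical points lie on one great circle. Since $h$ is nonconstant on that circle, there are finitely many critical points.

By the Lusternik–Schnirelmann theorem, a smooth function on $\mathbb{RP}^2$ has at least three critical points. If $(A,0)\in\mathcal E$, the flow of the field $Ax\times x$ preserves $h$, so it fixes the isolated critical points. Thus $A$ has three distinct eigenlines in one plane and is scalar on that plane. By (A.6), $A$ is scalar. Hence $\dim\mathcal E=2$.

Suppose instead that $\xi=0$ throughout $\mathcal E$. Take $(A_1,0),(A_2,0)\in\mathcal E$ with $A_1$ nonscalar. The vectors $x\times A_1x$ and $x\times A_2x$ are both parallel to $Lh(x)$, hence to each other.

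A common factor of the components of $x\times A_1x$ would give a complex curve of eigenlines, and so a two-dimensional eigenspace. Its eigenvalue is repeated and therefore real, contrary to (A.6). Hence $x\times A_2x=\kappa\,x\times A_1x$ for a constant $\kappa$, and $A_2-\kappa A_1$ is scalar. ∎

**Lemma 6.** *Let $h$ be nonconstant and let $G$ be adequate for $h$. Then every patch contained in $O$ is rigid.*

*Proof.* Assume (A.2) on $G$. Applying $X_{g_i}$ to the $i$th identity gives
$$
Cx\cdot Lh(x)+\xi\cdot x=0\qquad\text{at }x=\Psi g_i .
$$
Since $\Psi$ takes values in $O$, it follows that $(C,\xi)\in\mathcal E$ throughout $U$.

*Axial profiles.* Let $h(x)=H(x\cdot e)$ with $|e|=1$. The poles and the equator are critical, so $\xi=0$ and $c$ is constant. Put $u=\Psi^Te$. The relation $(C,0)\in\mathcal E$ says that $X_g\{H(u\cdot g)\}=0$ for all $g\in S^2$. The zeros of $H'$ in $(-1,1)$ are isolated, so $X_g(u\cdot g)=0$ for all $g$.

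This is Killing's equation. Its solution space on a connected three-manifold has dimension at most six, and the components of $Pg$ and of $g$ are six independent solutions. Hence $u=P^Tv_1+v_2$ for fixed vectors $v_1,v_2$.

Since $|u|=1$, the function $v_1\cdot Pv_2$ is constant on $U$, so $v_1=0$ or $v_2=0$. The first alternative makes $\tilde h$ constant. In the second, $h(\Psi g)=H(v_1\cdot Pg)$ for all $g$. The identity for $g_1$ gives $\tilde h(x)=c+H(v_1\cdot x)$ on an open set, hence everywhere. So (A.2) holds for all $g$.

*Nonaxial profiles.* It suffices to show that $C$ is scalar and $\xi=0$. Indeed, $c$ is then constant, and (A.5) gives $\Psi(P)=RP$ because $\tilde h$ is nonconstant. The identity for $g_1$ then continues analytically to $\tilde h=c+h(R\,\cdot)$.

There is nothing more to prove if $\dim\mathcal E=1$. Otherwise, by Lemma 5, $\mathcal E$ has a basis $(I,0),(A,\xi_0)$, in which $A$ is necessarily nonscalar. Then
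$$
\Gamma=sI+tA,\qquad \xi=t\xi_0
$$
for analytic functions $s,t$. Adding a multiple of $I$ to $A$ changes only $s$. Suppose, for a contradiction, that $t$ is nowhere zero on some ball.

Define $\nabla s$ by $X_as=\nabla s\cdot\Psi a$, and define $\nabla t$ likewise. Equations (A.3) and (A.4) become, for all $z\in\mathbb R^3$,
$$
z\times\nabla s+A(z\times\nabla t)+\{(\operatorname{tr}\Gamma)\Gamma-\Gamma\Gamma^T-\operatorname{cof}\Gamma\}z=z/4, \tag{A.7}
$$
$$
\xi_0\cdot\bigl[z\times\nabla t+t\{(\operatorname{tr}\Gamma)I-\Gamma^T\}z\bigr]=0. \tag{A.8}
$$
Let $z$ be a real unit eigenvector of $A^T$, with $\Gamma^Tz=\gamma_1z$. Let $\gamma_2,\gamma_3$ be the other eigenvalues of $\Gamma$. Then $(\operatorname{cof}\Gamma)z=\gamma_2\gamma_3z$, and the inner product of (A.7) with $z$ gives
$$
\gamma_1(\gamma_2+\gamma_3)-\gamma_2\gamma_3=1/4. \tag{A.9}
$$

*Case 1: $\xi_0\ne0$.* Shift $A$ so that $(\operatorname{tr}A)|\xi_0|^2=\xi_0\cdot A\xi_0$. Taking $z=\xi_0$ in (A.8) gives $s=0$. Then (A.9) shows that $t^2$ is constant, so $\nabla t=0$. Now (A.8) says that $\xi_0$ is an eigenvector of $A$. At $x=\xi_0/|\xi_0|$ we get $Ax\cdot Lh(x)+\xi_0\cdot x=|\xi_0|\ne0$, contrary to $(A,\xi_0)\in\mathcal E$.

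*Case 2: $\xi_0=0$ and $A$ has nonreal eigenvalues.* Let $Ax_0=\lambda x_0$ with $x_0\in S^2$, and let $A_0$ be the compression of $A-\lambda I$ to $x_0^\perp$. Its eigenvalues are nonreal, so $A_0$ has positive determinant and is not symmetric.

The field $Ax\times x$ vanishes at $x_0$, with linearization $y\mapsto A_0y\times x_0$. This map has positive determinant and nonzero trace, so $x_0$ is a sink or a source. Since $h$ is constant along trajectories, it is constant near $x_0$, a contradiction.

*Case 3: $\xi_0=0$ and all eigenvalues of $A$ are real.* Then (A.9) holds for all three labelings. Adding these equations in pairs gives $\gamma_i\gamma_j=1/4$ for $i\ne j$, so $\gamma_1=\gamma_2=\gamma_3=\pm1/2$. After a shift, $A$ is nilpotent and $s=\pm1/2$ is constant.

Now $\operatorname{cof}\Gamma=s^2I-stA^T+t^2(A^T)^2$, and (A.7) reduces to
$$
A\bigl(z\times\nabla t+2stz-t^2A^Tz\bigr)=t^2(A^T)^2z .
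$$
The left side lies in the range of $A$. The right side lies in its orthogonal complement $\ker A^T$. Hence $A^2=0$, so $A$ has rank one, contrary to (A.6).

Thus $t\equiv0$, as required. ∎

*Proof of Theorems 1 and 2.* Suppose first that $h$ is constant. Then almost every profile of a competitor satisfies $\tilde h(Pg_1)=\tilde h(Pg_2)$ on a set of positive measure, hence for all $P$. This function is annihilated by $X_{g_1}$, $X_{g_2}$ and their commutator. So it is constant, and $\tilde Y=Y$.

Now let $h$ be nonconstant. By Lemmas 2 and 4, we may assume that $G$ is adequate. Suppose that $Q\in O$ and $X_aF_h(Q)=0$. Then $Qa\cdot Lh+\kappa$ vanishes on $QG$ for some constant $\kappa$. Its product with any linear form belongs to $V_h$, so it vanishes identically. Evaluation at a critical point gives $\kappa=0$. Thus either $a=0$ or $Qa$ is an axis of $h$.

If $h$ is not axial, $F_h$ is therefore an immersion on $O$, and countably many open patches cover $O$. If $h$ has axis $e$, then $F_h$ is a function of $Q^Te$, and this function is an immersion on $\{Q^Te:Q\in O\}$. In that case, take as patches countably many analytic local sections of $Q\mapsto Q^Te$, with values in $O$, whose domains cover this set. Lemmas 6 and 1 complete the proof. ∎

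### A.4. Proof of Theorem 3

For part (a) we may assume that $r=p+5$. Put $k=r(r+1)$. By a *jet* we mean a Taylor polynomial of order $k$ in fixed local coordinates.

At a point $(Q_0,\eta_0)$, let $H_i$ be the jet of $h(Q_0x,\eta_0+\eta)$ at $(g_i,0)$. Write
$$
H=(H_1,\dots,H_r),\qquad \pi_i(Q,\eta)=(Qg_i,\eta),\qquad u_i=\beta+H_i\circ\pi_i .
$$
The $u_i$ are $r$ functions of the $r-1$ variables $(Q,\eta,\beta)$. We impose three conditions on $H$ and show that each fails only within a proper algebraic set.

**(G1)** Any $r-1$ of the differentials $du_i$ are independent at $(Q,\eta)=(I,0)$.

Here $du_i=(l_i,q_i,1)$, where $l_i=LH_i(g_i,0)\in g_i^\perp$ and $q_i\in\mathbb R^p$ are free. To make $p+4$ given rows independent, take $l_i=0$ and $q_i=0$ in one of them. In three more, take independent $l_i$ and $q_i=0$, which is possible because the planes $g_i^\perp$ are distinct. In the rest, let the $q_i$ form a basis.

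**(G2)** If $B$ is an invertible nonscalar matrix that permutes the lines $\mathbb Rg_i$, then $(Bg_i\cdot l_i)_{i\le r}$ is not of the form $(w\cdot g_i)_{i\le r}$ with $w\in\mathbb R^3$.

A matrix fixing four lines in general position is scalar. So there are finitely many such $B$ up to scale, and each moves some line $\mathbb Rg_j$. By choice of the $l_i$, the vector $(Bg_i\cdot l_i)_i$ can then equal the $j$th unit vector, which is not of the form $(w\cdot g_i)_i$. Hence (G2) excludes finitely many proper linear subspaces.

For the third condition, consider jets $\tilde H_i$ at $g_i\in S^2$, a scalar jet $c$ at $I\in SO(3)$, and the jet of a map $m$ from $(SO(3),I)$ to $(SO(3)\times\mathbb R^p,(I,0))$, such that
$$
\tilde H_i(Pg_i)=c(P)+H_i(\pi_im(P))+O(|P-I|^{k+1}),\qquad i=1,\dots,r. \tag{A.10}
$$
Let $K_i\subset\mathbb R^3$ be the kernel of the differential of $\pi_i\circ m$ at $I$.

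**(G3)** For every solution of (A.10), each $K_i$ either is one of the lines $\mathbb Rg_j$ or has dimension at least two.

The proof of the next lemma compares tangent spaces, as is done for generic identifiability in the tradition of Terracini's lemma [Chiantini and Ciliberto (2002)]. The count by degrees follows the rank bounds of web geometry [Pereira and Pirio (2015)].

**Lemma 7.** *The jets $H$ that satisfy (G1) and violate (G3) lie in a proper algebraic set.*

*Proof.* The tuples $(H,\tilde H,c,m)$ that satisfy (G1) and witness a violation form a semialgebraic set. Its projection to the space of $H$ is semialgebraic. Either this projection lies in a proper algebraic set, or it contains an open set over which there is a $C^1$ section. This follows from semialgebraic choice and generic smoothness [Bochnak, Coste and Roy (1998)].

Assume the second alternative, and fix a point of the section. By (G1), there are analytic functions $\nu_i(Q,\eta)$, all nonzero at $(I,0)$, with $\sum_i\nu_i\,du_i=0$.

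Differentiate (A.10) along the section in an arbitrary direction $\dot H$. The terms involving $\dot m$ and $\dot c$ equal $du_i(\dot m,\dot c)$, evaluated at $m(P)$. They cancel when we multiply by $\nu_i(m(P))$ and sum. Thus
$$
\sum_i\nu_i(m(P))\,\dot H_i(\pi_im(P))=\sum_i\nu_i(m(P))\,\dot{\tilde H}_i(Pg_i)+O(|P-I|^{k+1}). \tag{A.11}
$$

Let $T$ be the space of jets at $I$ of the functions $\sum_i\nu_i(m(P))f_i(Pg_i)$, with arbitrary smooth $f_i$. Each $f_i$ depends on two variables, so
$$
\dim T\le r(k+1)(k+2)/2. \tag{A.12}
$$
Since $\dot H$ is arbitrary, (A.11) shows that $T$ also contains the jet of $\nu_i(m(P))f(\pi_im(P))$ for every $i$ and every smooth $f$.

For $\ell\le k$, let $T_\ell$ be the space of degree-$\ell$ terms of those elements of $T$ that have no terms of lower degree. Then $\dim T=\sum_\ell\dim T_\ell$.

By the violation of (G3), some $K_i$ is contained in a line $\mathbb Rg_0$ different from $\mathbb Rg_1,\dots,\mathbb Rg_r$. For $0\le j\le r$, let $S_{j,\ell}$ be the space of forms of degree $\ell$ on $\mathbb R^3$ that are invariant under translation along $g_j$. It has dimension $\ell+1$. Taking $f_j$ and $f$ homogeneous of degree $\ell$ shows that
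$$
T_\ell\supset S_{0,\ell}+\dots+S_{r,\ell}.
$$

The operator $\partial_{g_0}\cdots\partial_{g_{j-1}}$ annihilates $S_{0,\ell},\dots,S_{j-1,\ell}$. For $j\le\ell$ it maps $S_{j,\ell}$ onto $S_{j,\ell-j}$. Hence $\dim T_\ell\ge\sum_{j=0}^r(\ell+1-j)$, and
$$
\dim T\ge\frac{(r+1)(k+1)(k+2)}2-\frac{(k+1)\,r(r+1)}2 .
$$
Together with (A.12), this gives $k+2\le r(r+1)$, contrary to the choice of $k$. ∎

*Proof of part (a).* Let $\Delta$ be a nonzero polynomial whose nonvanishing implies (G1)–(G3). For generic $h$, the set where $\Delta\ne0$ is open and has full measure. By (G1), $F_h$ is an immersion there, so countably many open patches cover this set. By Lemma 1, it suffices to show that they are rigid.

Assume (A.2) on $G$, and put $m=(\Psi,\zeta)$ and $B=\Psi^TC\Psi$. Shrink $U$ so that $dm$ has constant rank. This is also the rank of $F_{\tilde h}=F_h\circ m$. After left translations, (G2) and (G3) apply at every point of $U$, with
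$$
dm(a)=(Ba,X_a\zeta),\qquad K_i=\{a:\ dm(a)\in\mathbb R(g_i,0)\}.
$$

*Rank at most one.* By analyticity, $F_{\tilde h}$ then has rank at most one everywhere. Suppose that $Pg_1$ is a critical point of $\tilde h$. By (A.1), the vectors $L\tilde h(Pg_i)$, $i=2,3,4$, lie on a common line through the origin. They are orthogonal, respectively, to the three independent vectors $Pg_i$. So at least one of them is zero.

Rotate $P$ about $Pg_1$ and use analyticity. This shows that every critical point is the center of a circle of critical points, whose radius is one of three fixed angles. Starting from a maximizer, we obtain infinitely many critical points and hence infinitely many distinct such circles. The zero set of a nonzero analytic function on $S^2$ has finite length. So $L\tilde h\equiv0$, which is excluded.

*Rank two.* The image of $dm$ contains at most two of the vectors $(g_i,0)$. For any other $i$, the space $K_i=\ker dm$ is a line. By (G3) and continuity, it equals $\mathbb Rg_j$ for a fixed $j$. Then $X_{g_j}m=0$, and the $j$th identity gives $X_{g_j}c=0$. For $i\ne j$, the function $\tilde h(Pg_i)$ is annihilated by $X_{g_i}$, $X_{g_j}$ and their commutator. So $\tilde h$ is constant, which is excluded.

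*Rank three.* Now $dm$ is injective, so by (G3) the $K_i$ are the lines $\mathbb Rg_j$ in some order. Hence $\zeta$ is constant, and $B$ is invertible and permutes these lines. Applying $X_{g_i}$ to the $i$th identity gives $Bg_i\cdot l_i=-X_{g_i}c$. By (G2), $B$ is scalar, and then $c$ is constant.

By (A.5), $\Psi(P)=RP$. Analytic continuation gives $\tilde h=c+h(R\,\cdot,\zeta)$, so (A.2) holds for all $g$. ∎

*Proof of part (b).* By the argument for (G1), $F_h$ is a submersion almost everywhere for generic $h$. Choose such a point in the support of $(Q,\eta)$, and add functions to $F_h$ to form a chart around it.

Let $\tilde h=h+q$, where $q(x)$ is a small even polynomial of fixed degree. The same added functions complete $F_{\tilde h}$ to a chart. Hence, on a small ball $W$ around the point, there is a diffeomorphism $\Phi$ onto its image with $F_{\tilde h}\circ\Phi=F_h$.

On the event $(Q,\eta)\in W$, replace $h$ by $\tilde h$ and $(Q,\eta)$ by $\Phi(Q,\eta)$, and adjust $\beta$ to preserve the values on $G$. Record the indicator of this event as part of $\tilde\eta$. The result is a population $\tilde Y$ that agrees with $Y$ on $G$. It has $p$ parameters if $(Q,\eta)\in W$ almost surely.

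The functions $\kappa+h(R\,\cdot,\eta)-h(\cdot,\eta')$ form a smooth family with $2p+4$ parameters. Taking $q$ from a space of larger dimension, we can choose it outside this family. Then, with positive probability, $\tilde Y$ is not of the form $\kappa+h(R\,\cdot,\eta)$. So its law differs from that of $Y$. ∎

### A.5. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Attach independent uniform phases to the $r$ magnitudes and take the Fourier transform on $\mathbb C^r$. With $J_0$ the Bessel function, this gives
$$
E\prod_iJ_0(t_i\phi_i)=e^{-\sigma^2|t|^2/2}\,E\prod_iJ_0\bigl(t_ie^{Y(g_i)}\bigr).
$$
Transforms of this kind determine laws on $[0,\infty)^r$.

Suppose that two parameter values give the same law of the data, with noise levels $\sigma_1<\sigma_2$. Then the noise-free magnitudes of the first are distributed as those of the second with Rician noise of level $(\sigma_2^2-\sigma_1^2)^{1/2}$ added. They therefore have a density. But they lie in a smooth image of $SO(3)\times\mathbb R$, which is null because $r\ge5$.

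Hence $\sigma$ is identified, and then so is the law of $Y|_G$. By Remark 1, $h$ is identified up to a rotation and a constant.

The distribution function of the data is continuous and depends weakly continuously on $\theta$. It therefore depends continuously on $\theta$ in the supremum norm. Almost surely, the empirical distribution function is eventually within $n^{-1/3}$ of the true one. A compact parameter set that cannot generate the true law lies at positive distance from it and is eventually rejected.

Thus the selected set is eventually the first one that can generate the true law, and every limit point of $\hat\theta$ generates that law. This proves the first assertion.

The second assertion follows in the same way once the functions $\exp(-b\,x^TD_kx)$, for distinct trace-free $D_k$, are shown to be linearly independent. Choose a great circle on which no $x^T(D_k-D_l)x$, $k\ne l$, is constant. On it,
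$$
x^TD_kx=\alpha_k+z_k\tau+\bar z_k/\tau,\qquad \tau=e^{2\mathrm i\vartheta},
$$
where $\vartheta$ is arc length and the $z_k$ are distinct. Continue a linear relation analytically in $\tau$, and let $\tau\to\infty$ along a ray on which the numbers $\operatorname{Re}(z_k\tau)$ are distinct. One term dominates, so the relation is trivial. ∎

*Proof of Theorem 5.* By Lemmas 2 and 4, $G$ is adequate for $h$. Since $Q$ has a density, $\ker\Sigma$ consists of the coefficient vectors of the real forms of degree $d$ that vanish on $\mathcal C_f$. Let $\Pi$ project onto this kernel, and put $\rho(f')=\|\Pi v(y_{f'})\|_{L^2}$. Then $\rho(f)=0$, and $\rho$ is rotation invariant.

We have $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, and hence $\hat\Pi-\Pi=O_P(n^{-1/2})$. It follows that
$$
\hat\rho-\rho=O_P(n^{-1/2})\quad\text{uniformly on bounded subsets of }\mathcal P. \tag{A.13}
$$

We next compute the kernel of the derivative of $f'\mapsto\Pi v(y_{f'})$ at $f$. Let $\dot f$ lie in it. The forms of degree $d$ generate the ideal of $\mathcal C_f$ away from the origin, so the variation of $y_f(Q)$ is tangent to $\mathcal C_f$. For almost every $Q$, the tangent space is spanned by $y_f(Q)$ and its three derivatives in $Q$. These four vectors are independent on $O$, because $F_h$ is an immersion there. Hence, on a ball in $O$,
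$$
(\dot f/f)(Qg_i)=w(Q)\cdot Lh(Qg_i)+c(Q),\qquad i=1,\dots,r,
$$
with $w$ and $c$ analytic.

Define $C$ and $\xi$ here by $X_aw=CQa$ and $X_ac=\xi\cdot Qa$. Applying $X_{g_i}$ to the $i$th identity gives $(C,\xi)\in\mathcal E$. By Lemma 5, $C=sI+tA$ and $\xi=t\xi_0$ with $A$ nonscalar, where we take $t\equiv0$ if $\dim\mathcal E=1$. Shift $A$ so that $A^Te=0$ for a unit vector $e$.

With $X_as=\nabla s\cdot Qa$ and similarly for $t$, the commutation rule applied to $w$ gives
$$
z\times\nabla s+sz+A(z\times\nabla t+tz)=0,\qquad z\in\mathbb R^3 .
$$
Setting $z=e$ and taking the inner product with $e$ gives $s\equiv0$. If $t\ne0$ at some point, the map $z\mapsto z\times\nabla t+tz$ is invertible there. This forces $A=0$, a contradiction.

So $w$ and $c$ are constant, and $\dot f=w\cdot Lf+cf$. Taking means gives $c=0$. The kernel is therefore exactly the tangent space to the rotation orbit of $f$.

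Let $\delta(f')$ be the $L^2$ distance from $f'$ to this orbit. By rotation invariance and Taylor expansion in the normal directions, there are $\kappa,\varepsilon>0$ such that
$$
\rho(f')\ge\kappa\,\delta(f')\qquad\text{whenever }\delta(f')\le\varepsilon. \tag{A.14}
$$

By Theorem 4, $\delta(\hat f_0)=o_P(1)$. By (A.13), the criterion in step (iii) is $o_P(n^{-1/4})$ at the rotation of $f$ nearest to $\hat f_0$. Hence $\|\hat f_1-\hat f_0\|_2=o_P(1)$ and $\hat\rho(\hat f_1)=o_P(n^{-1/4})$. Then (A.13) and (A.14) give $\delta(\hat f_1)=o_P(n^{-1/4})$.

With probability tending to one, the ball in step (iv) therefore contains a rotation of $f$ and lies within $\{\delta\le\varepsilon\}$. A final application of (A.13) and (A.14) gives $\delta(\hat f)=O_P(n^{-1/2})$. ∎
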